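# A Short Proof of a Corrected Local Convergence Rate for SGLD with Data Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the local convergence theorem for stochastic gradient Langevin dynamics (SGLD) with corrupted inputs, which was proposed for training non-linear beta process factor analysis. The theorem is false as printed, so it cannot be proved at its stated strength. We prove a corrected version that keeps the constants of its $1/T$ and $1/\sqrt{TB}$ terms. The proof evaluates one tangent plane at one point, expands a square, and sums. Four counterexamples with quadratic objectives account for the changes to the bound and the step size.

## 1. Introduction

SGLD (Welling & Teh, 2011) adds Gaussian noise to a mini-batch gradient step. The source paper (Anonymous, n.d.) combines it with Gaussian corruption of the inputs. Its Theorem 1 bounds the average excess objective by a corruption bias plus terms of order $1/T$ and $1/\sqrt{TB}$, for $T$ steps with batch size $B$.

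However, SGLD does not settle at the optimum. With $P$ parameters and $N$ data points, its excess objective can stay at least $P/(2N)$ forever. The bound must therefore be corrected before it can be proved.

The standard proof of a rate of this form is that of Lan (2012) and Dekel et al. (2012); see also Bubeck (2015, Theorem 6.3). It bounds the objective at the next iterate, which is correlated with the current noise. It uses the descent lemma between consecutive iterates, the optimality condition of the projection, a three-point identity and a tuned Young inequality. The shorter squared-distance argument, as in Stich (2019), halves the allowed step size and loses a factor of two.

We bound the objective before the noise is drawn, which removes those four steps without losing the constants. The ingredients are known. The evaluation point comes from the classical proof of co-coercivity (Nesterov, 2004, Theorem 2.1.5). The closest argument is the noiseless one of Goujaud et al. (2022, Theorems 2.1 and 2.6), which we extend to biased gradients and Langevin noise. Taylor & Bach (2019, Theorem 7) obtain the same variance coefficient for a related averaging method. Durmus et al. (2019) also separate the gradient step from the Langevin noise.

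This note provides (*i*) a short proof of the corrected rate, (*ii*) explicit values for the source's $o(\cdot)$ terms, and (*iii*) counterexamples to the printed statement. Our comments concern the main text of the submission. We have not seen its supplement, or the text of Fan et al. (2016), which has nearly the same abstract.

## 2. Background

Let $f=\mathcal L_{an}:\mathbb R^P\to\mathbb R$ be the average negative lower bound, for inputs $\mathbf x_i\in\mathbb R^D$ and targets $\mathbf t_i$. Write $\mathbf g(\phi,\mathbf x,\mathbf t)$ for the parameter gradient of one example's lower bound and $p$ for the prior. Set

$$
G_i(\phi,\mathbf x)=-\mathbf g(\phi,\mathbf x,\mathbf t_i)-\tfrac1N\nabla\log p(\phi),
\qquad\text{so that}\qquad
\nabla f(\phi)=\frac1N\sum_{i=1}^N G_i(\phi,\mathbf x_i).
$$

At step $t$, draw $B$ independent pairs $(i,\Delta)$, with $i$ uniform and, independently, $\Delta\sim\mathcal N(0,\alpha I_D)$. Write the batch average of $G_i(\phi_t,\mathbf x_i+\Delta)$ as $\nabla f(\phi_t)+e_t$. With $h_t=N\epsilon_t/2$ and independent injected noise $\eta_t$, the update is

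$$
\phi_{t+1}=\Pi_K\big(\phi_t-h_t\nabla f(\phi_t)-h_te_t+\eta_t\big),
\qquad \eta_t\sim\mathcal N\big(0,\tfrac{2h_t}{N}I_P\big). \tag{1}
$$

Here $\Pi_K$ is the projection onto a closed convex set $K$.

The source assumes convexity on the ball $K_R=\{\phi:\|\phi-\phi_1\|^2\le2R\}$ and does not project. Gaussian noise can leave any ball in one step, so some convention is needed to keep the iterates where $f$ is convex. The choice $K=\mathbb R^P$ gives the unmodified algorithm on a convex objective, and $K=K_R$ confines it to the local mode.

We assume the following.

* **(A1)** $f$ is convex on $K$ and $\nabla f$ is $\gamma$-Lipschitz. The initial point $\phi_1$ and a local minimizer $\phi^*$ of $f$ lie in $K$, with $\|\phi_1-\phi^*\|^2\le2R$.
* **(A2)** Each coordinate of $\mathbf g$ has continuous first and second partial derivatives in $\mathbf x$, bounded in absolute value by $L$.
* **(A3)** $\frac1N\sum_i\|G_i(\phi,\mathbf x_i)-\nabla f(\phi)\|^2\le C$ for all $\phi\in K$.

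Define

$$
V=C+L^2D+\delta+\frac{2B}{N},\qquad
a_t=\sqrt{\frac{tV}{2RB}},\qquad
M_T=\frac1T\sum_{t=1}^T\mathbb E f(\phi_{t+1})-f(\phi^*),
$$

where $\delta=o(D\alpha)$. Besides Jensen's inequality for the averaged iterate, the source claims that the step size $\epsilon_t=\frac4N(\gamma+a_t)^{-1}$ gives

$$
M_T\le o(\sqrt{D\alpha})\,\Big\|\frac1T\sum_{t=1}^T\mathbb E[\phi_t-\phi^*]\Big\|+\frac{R\gamma}{T}+\sqrt{\frac{2RV}{TB}}. \tag{2}
$$

## 3. Noisy SGLD

### 3.1. Gradient Error from Data Noise

Let $\mathbb E_t$ denote expectation given $\phi_1,\dots,\phi_t$, and take

$$
\beta=\tfrac12L\sqrt P\,D\alpha,\qquad
\delta=\max\Big\{0,\;B\beta^2+\big(\sqrt C+LD\sqrt{P\alpha}\big)^2-C-L^2D\Big\}.
$$

For fixed $B,C,L,P$, these have the orders in (2). Indeed $\beta=o(\sqrt{D\alpha})$, and $\delta=0$ once $D\alpha$ is small enough.

**Lemma 1.** *Under (A2) and (A3), $\|\mathbb E_te_t\|\le\beta$ and $\mathbb E_t\|e_t\|^2\le V/B$.*

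*Proof.* Corrupt the $D$ input coordinates one at a time. By Taylor's formula, each corruption moves the mean of each coordinate of $G_i$ by at most $L\alpha/2$, since the linear term has mean zero. This gives the first bound.

The map $G_i(\phi,\cdot)$ is $L\sqrt{PD}$-Lipschitz and $\mathbb E\|\Delta\|^2=D\alpha$. Hence one corrupted gradient lies within $\sqrt C+LD\sqrt{P\alpha}$ of $\nabla f(\phi_t)$ in root mean square, and its variance is at most the square of this number. Averaging divides the variance by $B$. Adding the squared bias gives the second bound. ∎

### 3.2. Local Convergence

For a step $h\le1/\gamma$, the proof evaluates $f$ at the points $\phi^*+h\nabla f(\phi)$. We therefore use the following condition.

* **(H)** $f$ is convex on a convex set containing $K$ and all points $\phi^*+h\nabla f(\phi)$ with $\phi\in K$.

Since $\|\nabla f(\phi)\|\le\gamma\|\phi-\phi^*\|$, condition (H) follows from (A1) in each of these cases:

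* $K=\mathbb R^P$;
* $K$ is a ball centered at $\phi^*$;
* $K=K_R$ and $\phi^*$ is at distance at least $2h\gamma\sqrt{2R}$ from its boundary.

With the step size below, the last case covers any interior optimum for all large $T$. Section 3.3 treats the cases where (H) fails.

**Theorem 1 (Corrected Local Convergence Rate).** *Assume (A1)–(A3). Run (1) with $\epsilon_t=\frac2N(\gamma+a_T)^{-1}$, that is, with $h_t=h=(\gamma+a_T)^{-1}$. If (H) holds, then*

$$
\begin{aligned}
\mathbb E f\Big(\frac1T\sum_{t=1}^T\phi_{t+1}\Big)-f(\phi^*)&\le M_T\\
&\le\frac{\beta}{T}\sum_{t=1}^T\mathbb E\|\phi_t-\phi^*\|+\frac{R\gamma}{T}+\sqrt{\frac{2RV}{TB}}+\frac PN .
\end{aligned}\tag{3}
$$

*Proof.* The first inequality is Jensen's. For the second, translate so that $\phi^*=0$ and $f(0)=0$. Since $\nabla f(0)=0$, we have $f\ge0$ on $K$ and $f(w)\le\frac\gamma2\|w\|^2$ for all $w$.

Put $v=\nabla f(\phi_t)$ and $y_t=\phi_t-hv$. Evaluate the tangent plane of $f$ at $\phi_t$ at the point $hv$. By (H) and $h\gamma\le1$,

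$$
f(\phi_t)+\langle v,hv-\phi_t\rangle\le f(hv)\le\tfrac h2\|v\|^2 .
$$

This rearranges to

$$
2hf(\phi_t)+\|y_t\|^2\le\|\phi_t\|^2. \tag{4}
$$

In particular, $\|y_t\|\le\|\phi_t\|$. Projection does not increase the distance to $0\in K$, so Lemma 1 gives

$$
\mathbb E_t\|\phi_{t+1}\|^2\le\mathbb E_t\|y_t-he_t+\eta_t\|^2
\le\|y_t\|^2+2h\Big(\beta\|\phi_t\|+\frac{hV}{2B}+\frac PN\Big). \tag{5}
$$

Take expectations, and add (4) for $t\le T+1$ to (5) for $t\le T$. All squared norms cancel except $\|\phi_1\|^2\le2R$ on the right and $\mathbb E\|y_{T+1}\|^2\ge0$ on the left. Thus

$$
\sum_{t=1}^{T+1}\mathbb Ef(\phi_t)\le\frac Rh+\frac{ThV}{2B}+\beta\sum_{t=1}^T\mathbb E\|\phi_t\|+\frac{TP}{N}.
$$

Here $R/h=R\gamma+Ra_T$, and $ThV/(2B)\le Ra_T$ because $h\le1/a_T$. Drop $f(\phi_1)\ge0$, divide by $T$, and use $2Ra_T/T=\sqrt{2RV/(TB)}$. ∎

Given (H), the proof uses smoothness only through the quadratic upper bound at $\phi^*$.

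### 3.3. Decreasing Steps and Optima Near the Boundary

The two results in this subsection are not needed for Theorem 1. The first keeps the source's running index $t$ in the step size.

**Corollary 1.** *Assume (A1)–(A3) with $K=K_R$. Let $h_t=(\gamma+a_t)^{-1}$, and suppose that (H) holds for $h_1$. Then (3) holds with its square-root term multiplied by $3$.*

*Proof.* By convexity, (H) holds for every $h_t\le h_1$. Divide (4) and (5) by $2h_t$ before adding them, using $h_T$ in (4) at time $T+1$. Since $\|\phi_t-\phi^*\|^2\le8R$, the squared norms contribute at most

$$
\frac R{h_1}+4R\sum_{t=2}^T(a_t-a_{t-1})\le R\gamma+4Ra_T .
$$

The variance terms contribute at most $\frac V{2B}\sum_{t\le T}a_t^{-1}\le2Ra_T$. So $6Ra_T$ replaces $2Ra_T$. ∎

Co-coercivity inequalities such as (4) can fail for functions that are convex only on a subset (Drori, 2018). Without (H), we fall back on the standard argument of Lan (2012) and Dekel et al. (2012), and claim no simplification.

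**Proposition 1.** *Without (H), Theorem 1 holds with $P/N$ replaced by $(1+\gamma/a_T)P/N$.*

*Proof.* Normalize as before. Put $u=\phi_t$, $z=\phi_{t+1}$, $v=\nabla f(u)$ and $\zeta=\eta_t-he_t$. Smoothness and convexity on $K$ give $f(z)\le\langle v,z\rangle+\frac\gamma2\|z-u\|^2$. Optimality of the projection gives $h\langle v,z\rangle\le\langle u-z+\zeta,z\rangle$. The three-point identity and Young's inequality then yield

$$
\begin{aligned}
2hf(z)&\le\|u\|^2-\|z\|^2+2\langle\zeta,u\rangle+2\langle\zeta,z-u\rangle-(1-h\gamma)\|z-u\|^2\\
&\le\|u\|^2-\|z\|^2+2\langle\zeta,u\rangle+\frac{\|\zeta\|^2}{ha_T},
\end{aligned}
$$

since $1-h\gamma=ha_T$. By Lemma 1, $\mathbb E_t\langle\zeta,u\rangle\le h\beta\|u\|$ and $\mathbb E_t\|\zeta\|^2\le h^2V/B+2hP/N$. Take expectations, sum over $t\le T$, and divide by $2hT$. ∎

## 4. Counterexamples

Theorem 1 makes four changes to the bound (2) and its step size. Each example below shows that undoing one change gives a false statement, even if the other three are kept.

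Throughout, $K=\mathbb R^P$, $B=D=1$, $f(\phi)=\frac\gamma2\|\phi\|^2$ and $m_t=\mathbb E\|\phi_t\|^2$. The quadratic comes from a Gaussian prior, so $\mathbf g$ itself is bounded. The first three examples take $\alpha=0$, where the $o(\cdot)$ terms vanish. Their gradients do not depend on the input, so by continuity each violation persists for small $\alpha>0$.

### 4.1. The Langevin Term

Take $\gamma=1$, $\mathbf g=0$, $C=L=0$ and $\|\phi_1\|^2=P/N\le2R$. Whenever $m_t\ge P/N$,

$$
m_{t+1}=(1-h_t)^2m_t+\frac{2h_tP}{N}\ge(1+h_t^2)\frac PN\ge\frac PN .
$$

Hence $M_T\ge P/(2N)$ for every $T$ and every step-size schedule, while the right side of (2) tends to zero. This refutes the printed theorem. It also shows that the term $P/N$ in (3) is optimal within a factor of two.

Bounding only the averaged iterate does not rescue (2). For $T=1$ and $\phi_1=0$, its expected excess objective is $h_1P/N$, whereas the claimed bound does not depend on $P$.

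### 4.2. The Factor in the Step Size

Use the same model with $P=1$, $T=2$ and $\phi_1^2=2R$. Keep the factor $4/N$ in the step size and let $N\to\infty$. Then $V\to0$ and $h_1,h_2\to2$, so $m_2,m_3\to2R$ and $M_2\to R$. The right sides of (2) and (3) both tend to $R/2$.

### 4.3. The Running Index

Take $P=1$, $N=2T$, $\gamma=1/(4\sqrt T)$ and $\phi_1=0$. Let $G_i=\gamma\phi+\mathbf t_i$, with half the targets equal to $1$ and half to $-1$. Choose $C=L=1$ and $R=V/2$, so that the decreasing schedule is $h_t=1/(\gamma+\sqrt t)$.

We have $m_{t+1}\ge(1-\gamma h_t)^2m_t+h_t^2$. Since $\gamma\sum_{t\le T}h_t\le\frac12$, every product of distinct factors $1-\gamma h_t$ with $t\le T$ is at least $\frac12$. Therefore

$$
m_{t+1}\ge\frac14\sum_{s\le t}h_s^2\ge\frac{\log t}{16},
\qquad\text{and so}\qquad
M_T\ge\frac{\log T-1}{128\sqrt T}.
$$

The right side of (3) is $O(T^{-1/2})$. Without projection, the decreasing schedule thus fails for any constant. Ou & Wang (2026) give a related logarithmic lower bound for averaged SGD.

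### 4.4. The Corruption Bias

Fix any $\alpha>0$. Take $P=\gamma=1$, $\phi_1=0$, all $\mathbf x_i=0$, and

$$
G_i(\phi,x)=\phi-(1-\cos x)\operatorname{sgn}\phi,\qquad \operatorname{sgn}0=0 .
$$

The second term comes from the rectifier-type loss $-(1-\cos x)|\phi|$, which vanishes on clean data. The assumptions hold with $C=0$ and $L=2$. By symmetry $\mathbb E\phi_t=0$, so the bias term as written in (2) is zero.

Let $b=1-e^{-\alpha/2}$ and use the step $h\le1$ of Theorem 1. For $t\ge2$ we have $\phi_t\ne0$ almost surely, and

$$
\mathbb E_t|\phi_{t+1}|\ge|\mathbb E_t\phi_{t+1}|=(1-h)|\phi_t|+hb .
$$

It follows that $\frac1T\sum_{t\le T}\mathbb E|\phi_{t+1}|\ge b\,(1-\frac1{hT})$. Since $hT\to\infty$, Jensen's inequality gives $\liminf_T M_T\ge b^2/2$. This exceeds $P/N$ when $N>2/b^2$. The norm in the bias term must therefore stay inside the expectation.

## 5. Conclusion and Future Work

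The printed rate needs an additional Langevin term, a different step size and a different bias term. With these corrections, it follows from the two inequalities (4) and (5). The short proof requires (H), and the standard argument covers the remaining cases with a larger Langevin term. We make no claim about the unprojected chain when $f$ is convex only locally. That setting calls for control of the exit time from the mode, or for assumptions on $f$ outside it.

## References

Anonymous. Scalable variational inference for non-linear beta process factor analysis. Manuscript submitted to ICML, n.d.

Bubeck, Sébastien. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4):231–357, 2015.

Dekel, Ofer, Gilad-Bachrach, Ran, Shamir, Ohad, and Xiao, Lin. Optimal distributed online prediction using mini-batches. *Journal of Machine Learning Research*, 13:165–202, 2012.

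Drori, Yoel. On the properties of convex functions over open sets. *arXiv preprint arXiv:1812.02419*, 2018.

Durmus, Alain, Majewski, Szymon, and Miasojedow, Błażej. Analysis of Langevin Monte Carlo via convex optimization. *Journal of Machine Learning Research*, 20, 2019.

Fan, K., Zhang, Y., Henao, R., and Heller, K. Triply stochastic variational inference for non-linear beta process factor analysis. In *IEEE International Conference on Data Mining*, 2016.

Goujaud, Baptiste, Taylor, Adrien, and Dieuleveut, Aymeric. Optimal first-order methods for convex functions with a quadratic upper bound. *arXiv preprint arXiv:2205.15033*, 2022.

Lan, Guanghui. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133:365–397, 2012.

Nesterov, Yurii. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Ou, Weiming and Wang, Xiao. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. *arXiv preprint arXiv:2609.32729*, 2026.

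Stich, Sebastian U. Unified optimal analysis of the (stochastic) gradient method. *arXiv preprint arXiv:1907.04232*, 2019.

Taylor, Adrien and Bach, Francis. Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions. In *Conference on Learning Theory*, pp. 2934–2992, 2019.

Welling, Max and Teh, Yee Whye. Bayesian learning via stochastic gradient Langevin dynamics. In *International Conference on Machine Learning*, pp. 681–688, 2011.
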